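# Undecidable Cost Problems for Parametric Time Petri Nets without Choice or Synchronisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lime, Roux and Seidner proved that one cannot decide whether some parameter valuation lets a parametric cost time Petri net reach a goal within a cost bound. Their reduction uses cost only to measure time. We study nets made of independent, deterministic, periodic tasks with punctual firing intervals. For these nets parametric reachability is decidable, with or without a time bound.

We prove that the cost problem is nevertheless undecidable for them. One parameter suffices, integer or rational, when the cost rate is a polynomial of degree four in the marking and may take both signs. With two rational parameters, the rate can be positive and the goal reachable only at date 1.

For one integer parameter we also prove a converse: the problem for rates of degree $k$ is Turing equivalent to solving one polynomial inequality of degree $k$ in natural numbers. It is thus decidable for $k\le 2$, and we leave $k=3$ open. For linear rates of both signs, we prove undecidability with ten parameters, and show that an algorithm for one rational parameter would make Roth's theorem effective.

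## 1. Introduction

Parametric cost time Petri nets [13] model real-time systems that consume a resource and whose delays are not all fixed. The basic question, called the *existential problem*, asks whether the delays can be chosen so that a goal is reached within a budget. Lime, Roux and Seidner show that it is undecidable. They also give synthesis algorithms that terminate for bounded nets, bounded integer parameters and costs bounded from below.

Their undecidability proof simulates a counter machine by conflicts and synchronisations, and the cost in it is just the elapsed time. One may therefore hope that costs add no difficulty of their own, so that the bound on parameters could be removed for nets whose parametric reachability problem is decidable. Periodic tasks, which appear in both the running example and the case study of [13], are a natural first candidate.

We show that this hope fails even for periodic tasks that never interact and never make a choice.

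**Related work.** Reachability is undecidable for parametric timed automata [1], already with one rational [17] or one integer parameter [5]. Tan and Wang [19] recently proved undecidability with two clocks and two integer parameters. The reduction in [13, Section 3] uses two rational parameters and bounded time. In all these results reachability itself is undecidable, and a branching control structure checks a computation. Without parameters, optimal costs are computable for bounded time Petri nets with linear rates and no negative cycles [7].

Several of our tools are borrowed. Coding a tuple by remainders modulo numbers $cy+1$ is due to Gödel, and is also used in [19] to store a Diophantine solution. Simultaneous congruences are a classical source of hardness for periodic tasks [3], and the link between timing parameters and divisibility goes back to [1]. Sets of integers divisible by their differences appear in [11]. Our upper bound uses expansions in a parametric base [8, 6] and Woods' theorem on Presburger counting functions [20]. Its degree-one case also follows from [15].

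**Our contribution.** In Section 2 we define independent nets and observe that their parametric reachability problem is decidable.

In Section 3 we show that overlaps of $k\ge2$ periodic tasks can evaluate any polynomial of degree $k$ exactly. This is the main new construction. It gives undecidability with one parameter and signed rates of degree four, and over one time unit with two rational parameters and positive rates of that degree. It also bears on a question raised in the conclusion of [13], namely computing the optimal cost as a function of the parameters. Up to a constant factor, that function can be the minimum of an arbitrary integer polynomial over the integer points of a box of side $a$.

In Section 4 we prove the converse reduction, degree by degree, for one integer parameter. In Section 5 we obtain undecidability for linear rates, using more parameters. In Section 6 we relate linear rates with one rational parameter to Diophantine approximation.

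## 2. Nets of independent tasks

### 2.1. Preliminaries

We write $\mathbb N=\{0,1,\dots\}$ and $[\![0,n]\!]=\{0,\dots,n\}$. The bracket $[P]$ is $1$ if $P$ holds and $0$ otherwise. A *form* is an affine function of the parameters with coefficients in $\mathbb N$.

We use the model of [13], with punctual intervals only. A transition with interval $[d,d]$ can fire when it has been continuously enabled for exactly $d$ time units, and time cannot progress beyond that point while it stays enabled. Here $d$ is a natural number or a parameter. Parameters range over $\mathbb Q_{\ge0}$, or over $\mathbb N$ if we call them integer. We use the same letter for a parameter and its value.

Each firing adds an integer *discrete cost*. Waiting $d$ time units in marking $m$ adds $d\cdot\mathsf{rate}(m)$, where $\mathsf{rate}(m)\in\mathbb Z$.

### 2.2. Tasks with costs and parameters

**Definition 1 (Independent net).** A *task* has places $q_0,\dots,q_l$, transitions $t_0,\dots,t_l$, and one token, initially in $q_0$.

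- For $i<l$, transition $t_i$ moves the token from $q_i$ to $q_{i+1}$. Transition $t_l$ moves it from $q_l$ back to some $q_j$.
- The interval of $t_i$ is $[d(q_i),d(q_i)]$, and $d(q_i)$ is the *duration* of $q_i$.
- The places before $q_j$ make up the *stem*, and the others the *loop*. The total duration $\pi$ of the loop is the *period*. It must not be the zero form.

An *independent net* is a disjoint union of tasks, with discrete costs and a rate given by an integer polynomial in the marking. Its *degree* is the degree of that polynomial.

These nets are safe. No place has two output transitions, and no transition has two input places. By chaining places, we can give a segment of a task any form as its total duration.

**Example 2.** Take two tasks without stems, of periods $2a$ and $2a+1$, whose first places $q$ and $q'$ have duration $a$. Let the rate be $m(q)m(q')$, and let $a\ge1$ be an integer. The successive overlaps have lengths $a,a-1,a-2,\dots$ So for $x\in[\![0,a]\!]$ the cost at date $2ax$ is $ax-x(x-1)/2$.

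Let $e(q)$ be the total duration of the places preceding $q$ in its task. The *visits* of $q$ are the intervals
$$[\,e(q)+n\pi,\ e(q)+d(q)+n\pi\,],\tag{1}$$
indexed by $n\in\mathbb N$ if $q$ is in the loop, and by $n=0$ alone if $q$ is in the stem. A place is *available* at date $\tau$ if one of its visits contains $\tau$.

**Lemma 3.** Fix a valuation. A run of duration $\tau$ ends with each task in a visit containing $\tau$. Conversely, every such choice of visits is the end of a run of duration $\tau$. The cost of the run is the sum of its discrete costs plus $\int_0^\tau\mathsf{rate}(m_t)\,dt$, where the marking $m_t$ at date $t$ does not depend on the run, except at firing dates.

*Proof.* A firing in one task does not affect another task, so every firing has a date fixed by (1). This gives the first and last claims. For the converse, perform the finitely many firings leading to the chosen visits in chronological order, respecting the order within each task, and then wait until $\tau$. No deadline is missed, since each chosen visit ends at $\tau$ or later. ∎

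The *unit task* has no stem and two places, of durations $0$ and $1$. Its first place is available exactly at the dates in $\mathbb N$. If we add a stem of duration $o$, that place is available exactly at the dates in $o+\mathbb N$.

### 2.3. Parametric cost problems

Let $\mathsf{Goal}$ be a finite set of markings and $c_{\max}$ an integer. A valuation is *good* if some run reaches $\mathsf{Goal}$ with cost at most $c_{\max}$. The *existential problem* asks whether a good valuation exists. The *optimal cost* is the infimum of the costs of the runs reaching $\mathsf{Goal}$, over all valuations.

The special case proved undecidable in [13] is time-bounded reachability. It is decidable for our nets.

**Proposition 4.** For independent nets with any number of parameters, all rational or all integer, it is decidable whether $\mathsf{Goal}$ is reachable for some valuation. The same holds with a time bound.

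*Proof.* Consider one goal marking, with one marked place in each task. By Lemma 3, we need a valuation and a date $\tau$ at which all these places are available. We may lower $\tau$ to the latest left end-point of the visits involved, so $\tau$ is rational.

Multiply $\tau$ and the parameters by a common denominator $u\ge1$, with $u=1$ for integer parameters. Each form $f$ becomes a linear expression $\hat f$ in $u$ and the scaled parameters. A loop place $q$ is available if and only if
$$\exists z\in\mathbb N:\quad \hat\pi\mid z\ \text{ and }\ \hat e(q)+z\le\hat\tau\le\hat e(q)+\hat d(q)+z .$$
For a stem place we take $z=0$. A time bound adds $\hat\tau\le c_{\max}u$. We obtain an existential sentence of $(\mathbb N;0,1,+,\le,\mid)$, and such sentences are decidable [4, 14]. ∎

## 3. Undecidability results

The results of this section follow from a representation of polynomials by costs.

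**Proposition 5.** Let $k\ge2$ and let $H\in\mathbb Z[x_0,\dots,x_r]$ have degree at most $k$. One can construct an independent net of degree at most $k$, with one parameter $a$ and no discrete cost, a set $\mathsf{Goal}$, and an integer $\lambda\ge1$ such that:

1. if $a\notin\mathbb N$, then $\mathsf{Goal}$ is unreachable;
2. if $a\in\mathbb N$, the costs of the runs reaching $\mathsf{Goal}$ are exactly the numbers $\lambda H(a,x_1,\dots,x_r)$ with $x_1,\dots,x_r\in[\![0,a]\!]$;
3. for each $a\in\mathbb N$, the set of costs of all runs is bounded.

The date at which a run stops will encode $x$. The dates at which $k$ suitable tasks overlap will correspond to the lattice points of a $k$-dimensional box. Stopping the run cuts a simplex out of this box, whose size is a linear function of $x$. We build $H$ from the numbers of points in such simplices.

### 3.1. Encoding tuples by dates

Call a finite set of positive integers *special* if $c-c'$ divides $c$ for all distinct members $c,c'$. There are special sets of every size. Indeed, $\{1\}$ is special, and if $\mathcal C$ is special with product $D$, so is $\{D\}\cup(D+\mathcal C)$.

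Fix a special set $\mathcal C$ of $r+1+k(k^2+1)$ *labels*, with product $D$. We assign distinct labels $c_0,\dots,c_r$ to the variables and call the others *spare*. For a positive integer $K$ to be chosen, and $a\in\mathbb N$, let
$$y=K(a+1),\qquad p_c=cy+1\quad(c\in\mathcal C).$$
A statement holds *for suitable $K$* if it holds for all $a\in\mathbb N$ whenever $K$ is a multiple of some computable $K_0\ge1$. Finitely many such statements can be met together.

For $S\subseteq\mathcal C$, put
$$L=\prod_{c\in S}p_c,\qquad w_c=\prod_{c'\in S\setminus\{c\}}\frac{c}{c-c'}\ \in\mathbb Z\setminus\{0\}.$$
Partial fractions in $y$ give $1/L=\sum_{c\in S}w_c/p_c$, that is, $\sum_c w_cL/p_c=1$. Hence the $p_c$ are pairwise coprime. Moreover, for $\rho\in\mathbb Z^S$, the integers congruent to $\rho_c$ modulo $p_c$ for all $c\in S$ make up the class modulo $L$ of
$$t(\rho)=L\sum_{c\in S}\frac{w_c\rho_c}{p_c}.\tag{2}$$

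A date $T\in\mathbb N$ *encodes* $x\in[\![0,a]\!]^{r+1}$ if $T\equiv x_i \pmod{p_{c_i}}$ for all $i$, and $T\equiv0\pmod{p_c}$ for all spare $c$. Every such $x$ is encoded by arbitrarily large dates.

A *window* is a function
$$t\mapsto[\,(t-\theta y-\beta)\bmod p_c<\eta y\,],$$
where $c\in\mathcal C$, $\beta\in\mathbb Z$, $\theta,\eta\in\mathbb Q$ and $0<\eta<1$. For suitable $K$, both $\theta y$ and $\eta y$ are integers.

**Definition 6.** A function $F:\mathbb N^{r+1}\to\mathbb Q$ is *realisable* if there is a rational linear combination $f$ of products of $k$ windows, with data independent of $K$ and $a$, such that for suitable $K$ the periodic function $f$ has mean zero and
$$\sum_{t=0}^{T-1}f(t)=F(x)\qquad\text{whenever $T$ encodes $x\in[\![0,a]\!]^{r+1}$.}$$

Realisable functions make up a vector space over $\mathbb Q$.

### 3.2. Realising polynomials

For a set $S$ of $k$ labels, define non-zero integers $u_c$ and a linear function $s_S$ by
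$$u_c=\frac{Dw_c}{c}=\frac{Dc^{k-2}}{\prod_{c'\in S\setminus\{c\}}(c-c')},\qquad s_S(x)=\sum_{i:\,c_i\in S}u_{c_i}x_i .\tag{3}$$

**Lemma 7.** For every set $S$ of $k$ labels and $1\le d\le k$, the polynomial $s_S^{\,d}$ is realisable.

*Proof.* Write $s=s_S(x)$. For $h\in\mathbb Z$, let
$$N(h)=\#\Big\{n\in\mathbb N^S:\ \sum_c|u_c|n_c<h\Big\}.$$
We first realise $N(\sigma s-j)$, for fixed $\sigma\in\{-1,1\}$ and $j\in\mathbb N$.

**Ordering the dates.** Let $U=\sum_c|u_c|$ and $\eta=1/(8U)$. By (2),
$$t(\rho)=\frac{L}{Dy}\,\varphi(\rho),\qquad\text{where}\quad \varphi(\rho)=u\cdot\rho-\sum_c\frac{u_c\rho_c}{p_c}.$$
The map $\varphi$ is linear, and
$$|\varphi(\rho)-u\cdot\rho|\le\tfrac18\quad\text{if all }|\rho_c|\le\eta y.\tag{4}$$

Let $T$ encode $x$, and let $\xi\in[\![0,a]\!]^S$ be its vector of remainders. Then $u\cdot\xi=s$, and $T$ is congruent modulo $L$ to $T_0=t(\xi)$. Take $K\ge8U^2$. Then $|s|\le Ua<\eta y$, and (4) gives $|\varphi(\xi)-s|\le1/8$.

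**Two boxes.** Let $\varepsilon_c=\sigma\,\mathrm{sign}(u_c)$ and $B=[\![0,\eta y-1]\!]^S$. For $n\in B$, write $\varepsilon n=(\varepsilon_cn_c)_c$. For $\theta\in\mathbb Q^S$, let $E_\theta$ be the union of the classes modulo $L$ of the integers $t(\theta y+\varepsilon n)$, for $n\in B$. These $|B|$ classes are distinct. Membership in $E_\theta$ confines each remainder modulo $p_c$ to $\eta y$ consecutive values, so the indicator of $E_\theta$ is a product of $k$ windows.

Since $k\ge2$, the vectors $(u_c)_c$ and $(u_c/c)_c$ are linearly independent. We can therefore choose $\theta,\theta'\in\mathbb Q^S$ with
$$u\cdot\theta=0,\qquad \sum_c\frac{u_c\theta_c}{c}=-\sigma\big(j+\tfrac12\big),\qquad u\cdot\theta'=\frac\sigma4 .$$
As $y\to\infty$, we have $\sigma\varphi(\theta y)\to j+\frac12$ and $\sigma\varphi(\theta'y)=y/4+O(1)$. Also $0\le\sum_c|u_c|n_c\le y/8$ on $B$. So for suitable $K$ and all $n\in B$,
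$$\Big|\sigma\varphi(\theta y+\varepsilon n)-\Big(j+\tfrac12+\sum_c|u_c|n_c\Big)\Big|\le\tfrac14,\tag{5}$$
$$|\varphi(\xi)|<\sigma\varphi(\theta'y+\varepsilon n)<y/2 .\tag{6}$$
It follows, again for suitable $K$, that $|T_0|<L/2$ and that each of our representatives $t_0$, in either box, satisfies $0<\sigma t_0<L/2$. Furthermore $t_0\ne T_0$. For the second box this is (6). For the first, $\varphi(\xi)$ is within $1/8$ of an integer, whereas by (5) $\varphi(\theta y+\varepsilon n)$ is within $1/4$ of an element of $\mathbb Z+\frac12$.

**Counting.** The number of integers in $[0,T)$ congruent to such a $t_0$ is
$$\Big\lceil\frac{T-t_0}{L}\Big\rceil-\Big\lceil\frac{-t_0}{L}\Big\rceil=\frac{T-T_0}{L}+[t_0<T_0]-[t_0<0]=\frac{T-T_0}{L}+\sigma\,[\sigma t_0<\sigma T_0].$$
Let $f=\sigma(\mathbf 1_{E_\theta}-\mathbf 1_{E_{\theta'}})$. The boxes have the same size, so $f$ has mean zero and the terms $(T-T_0)/L$ cancel in $\sum_{t<T}f(t)$.

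By (6), no point of the second box satisfies $\sigma t_0<\sigma T_0$. In the first box the errors add up to at most $3/8<1/2$, so this inequality holds exactly when $\sum_c|u_c|n_c<\sigma s-j$. All solutions $n\in\mathbb N^S$ of the latter inequality lie in $B$, because $|s|<\eta y$. Hence $\sum_{t<T}f(t)=N(\sigma s-j)$.

**From simplices to powers.** We have
$$\sum_hN(h)z^h=\frac{z}{(1-z)\prod_c(1-z^{|u_c|})}.$$
For $1\le d\le k$, the quotient $\prod_c(1-z^{|u_c|})/(1-z)^d$ is a polynomial $\sum_jb_jz^j$. Thus $\sum_jb_jN(h-j)$ is the coefficient of $z^h$ in $z/(1-z)^{d+1}$. This coefficient is $h(h+1)\cdots(h+d-1)/d!$ for $h\ge0$, and $0$ for $h<0$.

These $k$ functions of $h$ span the functions $\max(h,0)^d$ for $1\le d\le k$. So $\max(\sigma s,0)^d$ is realisable for both signs, and so is
$$s^d=\max(s,0)^d+(-1)^d\max(-s,0)^d.\qquad∎$$

The coefficients of $s_S$ are dictated by $S$. The spare labels provide enough different choices of $S$.

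**Lemma 8.** Every monomial of degree $d$, with $1\le d\le k$, is realisable.

*Proof.* We use induction on the number $j\ge1$ of variables occurring in the monomial. Let $V$ be the set of their indices and let $h=k-j$. For a tuple $e=(e_1,\dots,e_h)$ of distinct spare labels, take $S=\{c_i:i\in V\}\cup\{e_1,\dots,e_h\}$. By (3),
$$s_S=\sum_{i\in V}v_i(e)x_i,\qquad v_i(e)=\frac{\gamma_i}{\prod_{l=1}^h(c_i-e_l)},$$
where $\gamma_i\neq0$ does not depend on $e$.

Remove from $s_S^{\,d}$ the monomials with fewer than $j$ variables. There are none if $j=1$, and otherwise they are realisable by induction. By Lemma 7, what remains is realisable. It equals
$$\prod_{i\in V}v_i(e)x_i\ \cdot\sum_{\alpha\in\mathbb N^V,\ |\alpha|=d-j}\kappa_\alpha\,v(e)^\alpha x^\alpha,$$
where the $\kappa_\alpha$ are positive multinomial coefficients. It suffices to show that the vectors $(v(e)^\alpha)_{|\alpha|=d-j}$ span the whole space. Equivalently, we show that no non-zero homogeneous polynomial $G$ of degree $d-j$ vanishes at all the $v(e)$. This is clear if $d=j$, so assume $d>j$.

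Let $W\subseteq V$ index the variables of some monomial of $G$. Then $|W|\le d-j\le h$, and there is $z\in\mathbb R^V$ with support exactly $W$ and $G(z)\ne0$.

Allow the $e_l$ to be real for the moment. For each $i\in W$, set one of them to $c_i-\epsilon\omega_i$ with $\omega_i\neq0$, and set the remaining ones to $0$. As $\epsilon\to0$, the number $\epsilon v_i(e)$ tends to $0$ if $i\notin W$. If $i\in W$, it tends to a fixed non-zero constant divided by $\omega_i$. We can thus choose the $\omega_i$ so that $\epsilon v(e)\to z$. By homogeneity, $G(v(e))$ is a non-zero rational function of $e$.

Multiplying it by $\prod_{i,l}(c_i-e_l)^k$ gives a non-zero polynomial of degree at most $k^2$ in each $e_l$. Such a polynomial cannot vanish on a product of $h$ sets of size $k^2+1$. We have enough spare labels to choose these sets disjoint, which yields the required $e$. ∎

Both proofs are effective: the estimates are explicit, and the rest is finite linear algebra.

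### 3.3. Construction of the net

*Proof of Proposition 5.* By Lemma 8, some $f$ realises $H-H(0)$. Choose $\lambda\ge1$ so that $\lambda f$ has integer coefficients.

**Window tasks.** Compare affine expressions in $y$ by their values for large $y$. For each window in $f$, shift its two end-points by multiples of $p_c$ into $[0,p_c)$. They cut this interval into at most three segments, on each of which the window is constant. Each segment has length $\alpha y+\beta$, with $\beta\in\mathbb Z$ and either $\alpha>0$ or $\alpha=0\le\beta$. For suitable $K$, this length $\alpha Ka+(\alpha K+\beta)$ is a form.

Fix $K$ meeting all the requirements so far. For each window, build a task without stem that runs through its segments. When $a\in\mathbb N$, the value of the window at an integer $t$ is the number of tokens in a fixed set of places during $(t,t+1)$. Substituting these sums into $\lambda f$ gives a rate of degree at most $k$.

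**Goal tasks.** We add the following tasks, each with one distinguished place:

- the unit task, whose distinguished place is available on $\mathbb N$;
- a unit task with a stem of two places, of durations $1$ and $a$, whose distinguished place is available on $a+1+\mathbb N$;
- a task of period $p_{c_0}$, with a place available on $a+p_{c_0}\mathbb N$;
- for $1\le i\le r$, a task of period $p_{c_i}$, with a place available on $[0,a]+p_{c_i}\mathbb N$;
- for each spare $c$, a task of period $p_c$, with a place available on $p_c\mathbb N$.

The set $\mathsf{Goal}$ requires all distinguished places to be marked. Finally, we add $\lambda H(0)\,m(q)$ to the rate, where $q$ is the stem place of duration $1$.

**Correctness.** By Lemma 3, $\mathsf{Goal}$ is reachable at date $T$ exactly when $a$ and $T$ are integers, $T\ge a+1$, and $T$ encodes some $x$ with $x_0=a$. All such $x$ occur. The cost is then
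$$\lambda H(0)+\lambda\sum_{t<T}f(t)=\lambda H(x).$$
Item 3 holds because $f$ is periodic with mean zero. ∎

**Example 9.** For $a\in\mathbb N$, the least cost of reaching $\mathsf{Goal}$ is $\lambda\min_{x\in[\![0,a]\!]^r}H(a,x)$. With $H=(x_0-(x_1+2)(x_2+2))^2$, the optimal cost is $0$, and the valuations achieving it are exactly the composite numbers.

### 3.4. Consequences

Let $\mathrm{INEQ}_k$ be the following problem: given an integer polynomial $g$ of degree at most $k$, in any number of variables, is $g(x)\le0$ for some tuple $x$ of natural numbers? Taking $H=g(x_1,\dots,x_r)$ and $c_{\max}=0$ in Proposition 5 reduces $\mathrm{INEQ}_k$ to the existential problem in degree at most $k$.

**Proposition 10.** The existential problem is undecidable for independent nets of degree at most four, with one parameter and no discrete cost. The parameter may be rational or integer.

*Proof.* Solvability of polynomial equations in natural numbers is undecidable [16]. With extra variables, an equation becomes a system of equations of degree at most two. Summing their squares gives an instance of $\mathrm{INEQ}_4$. ∎

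These nets are safe and, by item 3 of Proposition 5, have bounded costs for each integer valuation. They thus meet the termination hypotheses of [13, Section 6] as soon as the parameter is bounded. That bound cannot be dropped, and no algorithm can compute a sufficient one from the instance.

Since $g\ge0$ in the last proof, multiplying it by an integer $A\ge1$ makes the optimal cost either $0$ or at least $A$. So the optimal cost cannot be approximated within any fixed additive error either.

The rates above take both signs. One more parameter makes them positive and bounds the time. Call an instance *normal* if it has no discrete cost, it contains the unit task, $c_{\max}=0$, and every run reaching $\mathsf{Goal}$ has a positive integer duration.

**Lemma 11.** A normal instance of degree at most $k$, $k\ge1$, with rational parameters can be transformed into an equivalent independent instance of degree at most $k$ with one more rational parameter. The new instance has no discrete cost, its rate is positive on all reachable markings, and its goal is reachable only at date $1$.

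*Proof.* Let $b$ be a new parameter. Split each place of constant duration $n\ge1$ into $n$ places of duration $b$. In the rate and in $\mathsf{Goal}$, replace the marking of that place by the sum over its pieces. Add a task with a stem of two places, of durations $1$ and $0$, and a loop of duration $1$. Require its second place in $\mathsf{Goal}$.

The total number of tokens is constant. Add a large multiple of it to the rate, so that the rate increases by a constant $R$ and becomes positive. Take $c_{\max}=R$.

If $b=0$, the former unit task prevents time from elapsing, and the goal is unreachable. If $b>0$, divide all dates and the old parameters by $b$. A run of duration $1$ then corresponds to a run of the old net of duration $1/b$. If the latter has cost $C$, the former has cost $R+bC$. Every old run reaching $\mathsf{Goal}$ arises in this way, with $b$ the inverse of its duration. Finally, $R+bC\le R$ if and only if $C\le0$. ∎

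The instances of Proposition 10 are normal, which gives the next result.

**Proposition 12.** The existential problem is undecidable for independent nets of degree at most four, with two rational parameters, positive rates, no discrete cost, and a goal reachable only at date $1$.

This is the same number of parameters as in [13, Section 3], with neither choice nor synchronisation.

## 4. Restricting to one integer parameter

We now show that, with one integer parameter, nets of degree $k$ encode nothing harder than $\mathrm{INEQ}_k$. We use two known results on Presburger arithmetic.

- A Presburger subset of $\mathbb N^n$ is, effectively, a finite union of sets $b+\mathbb Nv_1+\dots+\mathbb Nv_l$ [10].
- Suppose a Presburger formula $\psi(t,z)$ has finitely many solutions $t$ for each $z$, where $t$ and $z$ are tuples. Then the number of solutions is a piecewise quasi-polynomial in $z$, which can be computed [20, Theorem 1.10 and Sections 3–5]. In particular, one can partition the tuples $z$ into finitely many Presburger sets and give, on each, a polynomial equal to that number.

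We also need the following version of the digit method of [8, 6].

**Lemma 13.** Fix $J$. Let $a\ge2$, and represent natural numbers smaller than $a^J$ by their $J$ digits in base $a$. A linear inequality between such numbers, with coefficients in $\mathbb Q[a]$, is effectively a Presburger condition on $a$ and the digits.

*Proof.* After clearing denominators, the inequality reads $\sum_{j=0}^{l}\ell_ja^j\ge0$. Each $\ell_j$ is a fixed integer affine function of the digits, so $|\ell_j|\le Ca$ for a computable $C$. Define carries by $\kappa_0=0$ and
$$0\le\ell_j+\kappa_j-\kappa_{j+1}a<a .$$
By induction, $|\kappa_j|\le2C+2$. The sum equals $\kappa_{l+1}a^{l+1}$ plus a number in $[0,a^{l+1})$, so it is non-negative exactly when $\kappa_{l+1}\ge0$. A finite disjunction over the carries expresses this. ∎

**Proposition 14.** For each $k\ge1$, the existential problem for independent nets of degree at most $k$ with one integer parameter is Turing equivalent to $\mathrm{INEQ}_k$. Discrete costs are allowed.

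*Proof.* The problem $\mathrm{INEQ}_1$ is decidable, and Section 3 gives one reduction for $k\ge2$. We prove the other.

All firings occur at integer dates, and the cost is affine between these dates. We can therefore move the end of a run to an adjacent integer $T$ without changing its firings or increasing its cost. For $a=0$ and $a=1$, the states at integer dates, with the cost omitted, make up a finite weighted graph. We decide these two cases by shortest paths and negative cycle detection. From now on $a\ge2$, and we consider one goal marking.

**Summaries.** A *summary* consists of $a$, $T$, and, for each task $i$, the index $n_i$ of a visit of its goal place that contains $T$. By (1), summaries are defined by linear inequalities with coefficients in $\mathbb Z[a]$. Let $\pi_i\ge1$ be the period of task $i$, and $\delta_i$ the total discrete cost of its loop. By Lemma 3, the corresponding runs have cost
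$$G=\int_0^T\mathsf{rate}(m_t)\,dt+\sum_i\delta_in_i+\text{constant}.$$

Let $o$ be one plus the sum of the durations of all places, and put
$$\Pi=\prod_i\pi_i,\qquad M=\int_o^{o+\Pi}\mathsf{rate}(m_t)\,dt+\sum_i\delta_i\,\Pi/\pi_i .$$
If $T\ge o$, all goal places are in loops. Adding $\Pi$ to $T$ and $\Pi/\pi_i$ to each $n_i$ then gives a summary of cost $G+M$. If $T\ge o+\Pi$, we can also subtract these amounts.

Call a summary *short* if $T<o+\Pi$. It follows that $a$ is good if and only if some short summary for $a$ satisfies
$$\text{(A)}\quad G\le c_{\max},\qquad\text{or}\qquad\text{(B)}\quad T\ge o\ \text{ and }\ M<0 .$$

**A growth estimate.** There is a computable integer $C$ such that all summaries satisfy
$$|G-TM/\Pi|\le Ca^k.\tag{7}$$
Indeed, each monomial of the rate takes values in $\{0,1\}$ and involves at most $k$ tasks. From date $o$ on, it is periodic, with period the product $\Pi'$ of their periods. This product divides $\Pi$ and is $O(a^k)$. The integral of the monomial over $[0,T]$ differs from $T$ times its mean by at most $o+\Pi'$. We also have $|n_i-T/\pi_i|\le o$, and $o=O(a)$. Summing these bounds gives (7).

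**Passing to digits.** Choose $J$ with $o+\Pi<a^J$ for all $a\ge2$. Represent a short summary by the tuple $z$ consisting of $a$ and the digits of $T$ and of the $n_i$. By Lemma 13, these tuples make up a Presburger set.

For an integer $t<o+\Pi$, a place $q$ is marked during $(t,t+1)$ exactly when
$$e(q)+n\pi\le t<e(q)+d(q)+n\pi$$
for some visit index $n<a^J$. This is a Presburger condition on $a$ and the digits of $t$. So the integral of each monomial, in $G$ or in $M$, counts the solutions of a Presburger formula. We can therefore partition the short summaries into finitely many Presburger sets, on each of which $G$ is a polynomial in $z$ and $M$ is a polynomial in $a$. Fix one of these sets.

**Lowering the degree.** By Lemma 13, condition (B) is Presburger, so we can decide whether it is satisfiable. For (A), let $C'=C+|c_{\max}|$. By (7), (A) holds if $TM<-C'a^k\Pi$, and fails if $TM>C'a^k\Pi$. Both conditions are Presburger, again by Lemma 13.

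On the remaining Presburger set we have $|G|\le(C+C')a^k$. Write this set as a finite union of sets $b+\mathbb Nv_1+\dots+\mathbb Nv_l$. For each of them, the polynomial
$$g(\nu)=G\Big(b+\sum_j\nu_jv_j\Big)-c_{\max}$$
is $O((1+|\nu|)^k)$ on $\mathbb N^l$. Its degree is at most $k$. Otherwise its leading homogeneous part would be non-zero at some point of $\mathbb N^l$, and the bound would fail along the multiples of that point. After clearing denominators, (A) becomes a finite disjunction of instances of $\mathrm{INEQ}_k$. ∎

Deciding whether a rational polyhedron contains an integer point satisfying one quadratic inequality is in NP [9]. So $\mathrm{INEQ}_2$ is decidable, and we obtain the following.

**Corollary 15.** For independent nets with one integer parameter, the existential problem is decidable in degree at most two and undecidable in degree four.

Degree three is equivalent to $\mathrm{INEQ}_3$. That problem is decidable for three variables [2], but we do not know its status in general.

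## 5. Restricting to linear cost rates

With a linear rate, the tasks do not even interact through the cost: each has its own cost, and these are added up. We show that undecidability returns with more parameters.

Consider an expression $R=\sum_i\gamma_i/\pi_i$, where $\gamma_i\in\mathbb Z$ and each $\pi_i-1$ is a form. Its *meter* has, for each $i$, a task without stem, of period $\pi_i$, whose first place has duration $1$ and coefficient $\gamma_i$ in the rate. Up to date $\tau$, the time spent in that place is within $1$ of $\tau/\pi_i$. Hence the cost of the meter satisfies
$$|\mathsf{cost}-\tau R|\le\Gamma,\qquad\text{where }\Gamma=\sum_i|\gamma_i|.\tag{8}$$

**Proposition 16.** The existential problem is undecidable for independent nets with a linear rate, no discrete cost, and ten parameters, rational or integer. With eleven rational parameters, it is undecidable even if the rate is positive and the goal is reachable only at date $1$.

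*Proof.* It is undecidable whether a non-constant $P\in\mathbb Z[x_1,\dots,x_9]$ has a zero in $\mathbb N^9$ [12]. Let $Q=2P^2-1$, of degree $d$. On $\mathbb N^9$, it equals $-1$ at the zeros of $P$ and is positive elsewhere. Our parameters are $x_1,\dots,x_9$ and $y$. Put $s=1+\sum_jx_j$ and $Y=y+s$.

**Approximating $Q$ by a meter.** The $d$-th powers of forms in $x$ span the polynomials of degree at most $d$. Indeed, a linear functional vanishing on all of them gives a polynomial in the coefficients of the form that vanishes on $\mathbb N^{10}$, and is thus zero. So we can compute forms $\ell_i$ and integers $\gamma_i$ and $\lambda\ge1$ with $\lambda Q=\sum_i\gamma_i\ell_i^d$. We use the finite difference identity
$$\Delta_d(\ell):=\sum_{j=0}^d\frac{(-1)^j\binom dj}{Y+j\ell}=\frac{d!\,\ell^d}{\prod_{j=0}^d(Y+j\ell)} .$$

Let $A$ bound the coefficients of the $\ell_i$, so that $\ell_i\le As$, and let $C=d^2A^{d+1}\sum_i|\gamma_i|$. Since $1-d^2\ell/Y\le\prod_{j=1}^d(1+j\ell/Y)^{-1}\le1$, we have
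$$\Big|\frac{Y^{d+1}}{d!}\sum_i\gamma_i\Delta_d(\ell_i)-\lambda Q(x)\Big|\le\frac{Cs^{d+1}}{Y}.$$
Since $s\le Y$, we also have
$$\frac{s^{d+1}}{(d+2)!\,Y}\le\frac{Y^{d+1}}{d!}\Delta_{d+1}(s)\le\frac{(d+1)s^{d+1}}{Y}.$$
Define $R=\sum_i\gamma_i\Delta_d(\ell_i)+C\,(d+2)!\,\Delta_{d+1}(s)$. For some constant $C'$ and all non-negative $x$ and $y$,
$$\lambda Q(x)\le\frac{Y^{d+1}}{d!}R\le\lambda Q(x)+\frac{C's^{d+1}}{Y}.\tag{9}$$

**The net.** Take the meter of $R$, with its constant $\Gamma$ from (8). Add the unit task and, for each $j$, a unit task with a stem of two places of durations $1$ and $x_j$. Let $\mathsf{Goal}$ require that $\tau\in\mathbb N$ and $\tau\in1+x_j+\mathbb N$ for all $j$. Give one stem place of duration $1$ the coefficient $\Gamma+1$ in the rate, and take $c_{\max}=0$.

The goal is reachable exactly when $x\in\mathbb N^9$, and it is then reachable at all large integer dates. By (8), the cost of reaching it at date $\tau$ lies in $[\tau R+1,\ \tau R+2\Gamma+1]$.

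**Correctness.** If $P$ has no zero in $\mathbb N^9$, then $R>0$ for all $x\in\mathbb N^9$ and $y\ge0$ by (9), and no valuation is good. If $P(x)=0$, then $R<0$ for all large integers $y$, and the cost is negative for large $\tau$.

The instance is normal, so Lemma 11 gives the second claim. ∎

## 6. Case study: approximating an algebraic number

For linear rates, one integer parameter is decidable by Corollary 15. We end with a family of nets showing an obstacle to extending this to one rational parameter.

Let $\alpha$ be a real algebraic irrational and let $\mu>2$. Roth's theorem [18] states that there is $c>0$ such that $|\alpha-p/q|\ge c\,q^{-\mu}$ for all integers $p$ and $q\ge1$. Computing such a $c$ in general is a long-standing problem, still open as far as we know.

**Proposition 17.** Suppose the existential problem is decidable for independent nets with a linear rate, no discrete cost, and one rational parameter. Then such a constant $c$ can be computed from $\alpha$ and any rational $\mu>2$.

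*Proof.* After an integer translation, assume $\alpha>1$. Let $f\in\mathbb Z[X]$ be its minimal polynomial, of degree $n$. Write $\mu=d/(2e)$ with positive integers $d$ and $e$. By partial fractions, there is an integer $\lambda\ge1$ such that
$$R(a)=\frac{\lambda f(a)^{2e}}{\prod_{i=1}^{2en+1}(a+i)}=\sum_{i=1}^{2en+1}\frac{\gamma_i}{a+i}$$
with all $\gamma_i\in\mathbb Z$.

For an integer $K\ge1$, let $\mathcal N_K$ consist of the meter of $R$ and of tasks with periods $K,K(a+1),\dots,K(a+d)$. Each of the latter has no stem and ends its loop with a place of duration $0$, which $\mathsf{Goal}$ requires. Take $c_{\max}=\Gamma+1$.

Let $a=p/q\ge0$ be in lowest terms. The goal is reachable exactly at the positive multiples of $K\Lambda$, where $\Lambda=\mathrm{lcm}(p+q,\dots,p+dq)$. Since $\gcd(p+iq,p+jq)$ divides $i-j$, the ratio $\Lambda/(p+q)^d$ lies between two computable positive constants. Up to such constants, $\Lambda R(a)$ therefore equals
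$$(1+a)^{d-1}\left(\frac{q^\mu|f(a)|}{(1+a)^n}\right)^{2e}.\tag{10}$$

The roots of $f$ are simple and irrational. Roth's theorem, applied to the real ones, shows that (10) has a positive lower bound on $\mathbb Q_{\ge0}$. For large $K$ we thus have $K\Lambda R(a)>2\Gamma+1$ for all $a$, and by (8) the net $\mathcal N_K$ has no good valuation.

Run the supposed algorithm on $\mathcal N_1,\mathcal N_2,\dots$ until it answers no. For that $K$, (8) gives $\Lambda R(a)>1/K$ for all $a$. This is a computable positive lower bound on (10). When $|a-\alpha|\le1$, we have $|f(a)|\le C|a-\alpha|$ with $C$ computable, which yields a computable positive lower bound on $q^\mu|a-\alpha|$. When $|a-\alpha|>1$, the bound $1$ holds. ∎

## 7. Conclusion

Costs are a source of undecidability in their own right for parametric time Petri nets. For independent periodic tasks, parametric reachability is decidable, but the existential cost problem is not, even with one parameter and a signed rate of degree four. With one integer parameter, the difficulty in each degree is exactly that of one polynomial inequality of the same degree.

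For independent nets, we leave open the case of one integer parameter in degree three, which is $\mathrm{INEQ}_3$, and that of one rational parameter in degrees one to three. We also do not know the least number of parameters that makes linear rates undecidable. For integer parameters, it lies between two and ten.
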